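# The Price of Truthfulness in Repeated Two-stage Ad Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage ad auction runs its expensive click-through-rate (CTR) model only on a shortlist of ads. No ex-post truthful first stage can always find the best shortlist of size $k$. The best published guarantee is a fraction $(e-1)/2e\approx0.316$ of its welfare, for independent CTRs. We determine how many additional ads must be scored to remove this loss.

For independent CTRs, a shortlist of size $\Theta(k\log(1/\varepsilon))$ is necessary and sufficient for a truthful bandit mechanism to recover a $1-\varepsilon$ fraction. In particular, $O(k\log T)$ seats give regret $O(n\log(nT))$ against the exact optimum, with $n$ advertisers, $T$ rounds and no gap assumption. Even regret $T^{0.99}$ needs $\Omega(k\log T)$ seats. For correlated CTRs, the required size rises to $\Theta(k/\varepsilon)$, for $\varepsilon\ge2^{-k/4}$. Both mechanisms are deterministic and run in polynomial time.

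With no additional seats, we give a truthful $1/2$-approximation oracle for arbitrarily correlated CTRs. When ads have small, unequal scoring costs, the optimal ratio of a deterministic truthful oracle with budget $m$ against a benchmark with budget $k$ is exactly $m/(m+k)$.

## KEYWORDS

Mechanism Design, Two-stage Auctions, Combinatorial Bandits, Resource Augmentation

## 1 INTRODUCTION

An advertising platform has too little time to evaluate its best CTR model on every ad. It therefore shortlists some ads, scores them, and holds an auction among them. A good shortlist must depend on the bids. This creates an incentive problem, because a shortlisted advertiser may use her bid to choose her competitors.

Goel et al. [7] showed that ex-post truthfulness is incompatible with optimal shortlisting, and gave a truthful $(e-1)/2e$-approximation. Li et al. [11] studied the repeated problem with unknown, independent CTR distributions. They proved a linear regret lower bound, and then obtained regret $O(T^{2/3})$ against the approximate benchmark. With accurate estimates of the private values, they also obtained a gap-dependent logarithmic bound. These guarantees allow the platform to lose about two thirds of the welfare indefinitely.

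The size of the shortlist, however, is an engineering choice. This suggests measuring the cost of incentives in computation: *how many ads must a truthful platform score to match a platform that scores the best $k$ and can ignore incentives?* We answer this question up to constant factors. We also answer it for correlated CTRs, which arise naturally because all predictions in a round concern the same user.

Our lower bounds rest on one structural fact. Payments must be computed from observed CTRs, so a shortlisted bidder who raises her bid cannot cause a competitor to be removed. One shortlist must therefore serve many bid profiles. Under independence, the shortlist needs $O(k)$ seats for each scale of tail probability. Under correlation, a few high bids can make almost any part of it redundant.

Our contributions are as follows. Here $m$ is the size of the mechanism's shortlist.

- **Independent CTRs.** The optimal fraction of welfare lost is $e^{-\Theta(m/k)}$ (Theorems 1 and 5). With $m=O(k\log T)$, regret against the exact optimum is logarithmic in $T$, without gaps or value estimates.
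- **Correlated CTRs.** The optimal fraction lost is $\Theta(k/m)$, unless $m$ is exponential in $k$ (Theorems 2 and 6).
- **An optimal oracle.** We construct a truthful oracle with ratio $m/(m+k)$ for every joint distribution (Theorem 4). At $m=k$, this improves $0.316$ to $1/2$ and removes independence, although the oracle takes exponential time. The ratio is exactly optimal among deterministic oracles when scoring costs are small and may differ between ads (Theorem 3).

## 2 MODEL AND PRELIMINARIES

There are $n$ advertisers and $T\ge2$ rounds. Advertiser $i$ has a private value per click $v_i\in(0,V]$ and submits a bid $b_i\in(0,V]$ at the start. In each round, a fresh CTR vector $(c_{1t},\dots,c_{nt})\in[0,1]^n$ is drawn from an unknown distribution $D$. These vectors form the realization table $\mathbf C$. We call the CTRs *independent* if $D$ is a product distribution, and *correlated* if $D$ is unrestricted.

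Fix $k\le m\le n$. Round $t$ proceeds as follows.

- First stage. Using the bids and earlier observations, the mechanism chooses a shortlist $K_t$ with $|K_t|\le m$.
- Second stage. It observes $c_{it}$ for $i\in K_t$ and displays the shortlisted ad with the largest $b_ic_{it}$, breaking ties by index.

**Definition 1.** *Let $R(K)=\mathbb E_D[\max_{i\in K}b_ic_i]$, where an empty maximum is zero, and let $\mathrm{OPT}=\max_{|O|\le k}R(O)$. The $\alpha$-approximation regret is*

$$Reg^\alpha(T)=\alpha T\cdot\mathrm{OPT}-\mathbb E\Big[\sum_{t=1}^TR(K_t)\Big].$$

*We write $Reg(T)$ when $\alpha=1$.*

Let $Y_i$ be the sum of $c_{it}$ over the rounds in which $i$ is displayed, that is, her expected number of clicks. Her total payment $P_i$ is a function of the bids and the observed entries of $\mathbf C$. Mechanisms are measurable and, unless stated otherwise, deterministic.

**Definition 2.** *A mechanism is (ex-post) truthful if, for every $i,v_i,\mathbf b_{-i}$ and $\mathbf C$, the bid $b_i=v_i$ maximizes $v_iY_i-P_i$. We also require $0\le P_i\le b_iY_i$, so that the mechanism is individually rational and pays no subsidies.*

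Apart from allowing $m>k$ and correlation, this model differs from [11] in two respects. First, utility counts clicks rather than displays, in agreement with the welfare objective. Our mechanisms are truthful in each round separately, so they are truthful under either convention. Our multi-round lower bounds use clicks.

Second, our mechanisms add a reserve to the second price, while our lower bounds allow any payment rule satisfying Definition 2. The reserve is needed: otherwise an excluded bidder could overbid, enter the shortlist, and obtain free clicks whenever her rivals have zero CTR.

An *oracle* maps $(D,\mathbf b)$ to a shortlist. It is truthful if, for each $D$, it is the first stage of a truthful one-round mechanism. In Theorems 3 and 4 we also allow public *scoring costs* $s_i>0$, such as the number of creatives to be evaluated. Writing $s(K)=\sum_{i\in K}s_i$, the constraints then become $s(K)\le m$ and $s(O)\le k$. All other theorems have unit costs.

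## 3 IMPOSSIBILITY RESULTS

The three results of this section hold even when the mechanism knows $D$.

**Theorem 1.** *Let $k\ge2$ and $n\ge4m$. There are independent CTRs for which every truthful mechanism has, on some bid vector,*

$$Reg(T)\ge e^{-16m/k}\,VT.$$

**Theorem 2.** *Let $k\ge4\log_2(32m/k)$ and $n\ge17m$. There are correlated CTRs for which every truthful mechanism has, on some bid vector,*

$$Reg(T)\ge\frac{k}{160m}\,VT.$$

**Theorem 3.** *For any budgets $0<k\le m$ and any $\varepsilon>0$, there is a set of advertisers with correlated CTRs and costs $s_i\le\varepsilon$ for which every deterministic truthful oracle has, on some bid vector,*

$$R(K)\le\Big(\frac m{m+k}+\varepsilon\Big)\mathrm{OPT}.$$

Since $\mathrm{OPT}\le V$, we have $Reg^{1-\varepsilon}(T)\ge Reg(T)-\varepsilon VT$. In a large pool of ads, sublinear $(1-\varepsilon)$-approximation regret therefore requires $m\ge\frac k{16}\ln\frac1\varepsilon$ under independence. Under correlation, it requires $m\ge k/(160\varepsilon)$ whenever $\varepsilon\ge2^{-k/4}$.

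The proofs rely on two lemmas.

**Lemma 1** (Myerson [14]). *In a truthful mechanism, for fixed $\mathbf b_{-i}$ and $\mathbf C$, the function $Y_i$ is nondecreasing in $b_i$, and*

$$P_i(b_i)=b_iY_i(b_i)-\int_0^{b_i}Y_i(z)\,dz.$$

**Lemma 2.** *Fix a truthful mechanism, a set $H$ of bidders, the bids outside $H$, a finite set $B\subset(0,V]$, and a finite set of tables. For almost every choice of bids in $H$, the resulting profile $\mathbf z$ has the following property on each of these tables and in each round $t$.*

*If $\mathbf b$ is obtained from $\mathbf z$ by raising the bids of some members of $H\cap K_t(\mathbf z)$ to levels in $B$, then $K_t(\mathbf z)\subseteq K_t(\mathbf b)$. If $T=1$, the two sets are equal.*

Proof. We first treat one bidder. Fix $\mathbf C,\mathbf b,i,t$, and write $K(z)$ for the shortlist in round $t$ when $i$ bids $z$.

For a bidder $j$, let $\eta=b_j/(2V)$. Define tables $\mathbf C^0,\mathbf C^1$ that agree with $\mathbf C$ before round $t$ and are zero after it. In column $t$ of $\mathbf C^0$, bidder $i$ has CTR $\eta$ and all others have zero. Obtain $\mathbf C^1$ by changing entry $(j,t)$ to $1$ if $j\ne i$, and to $0$ if $j=i$. For every bid $z$,

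$$Y_i(z,\mathbf C^0)-Y_i(z,\mathbf C^1)=\eta\,\mathbb I\{i,j\in K(z)\}.\tag{1}$$

Suppose $j\notin K(b_i)$. At bid $b_i$, the mechanism never sees the entry on which the tables differ, so $Y_i$ and $P_i$ are the same on both. By Lemma 1, the integral of (1) over $(0,b_i)$ is zero. Taking all such $j$, we find that for almost every $z<b_i$,

$$i\in K(z)\ \Longrightarrow\ K(z)\subseteq K(b_i).\tag{2}$$

Now let $T=1$ and $i\in K(z)$ with $z<b_i$. If some $j$ belonged to $K(b_i)\setminus K(z)$, then on $\mathbf C^1$ bidder $i$ would get $\eta$ clicks at $z$ and none at $b_i$. This contradicts monotonicity, so the inclusion in (2) is an equality.

In general, raise the bids one at a time. There are finitely many choices for the table, the round, the bidders already raised, the next bidder, and their levels in $B$. For each choice, (2) fails on a null set of initial bids, by Fubini's theorem. Outside these null sets the shortlist only grows, so every bidder is still shortlisted when her turn comes. □

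We now prove the theorems. In the first two proofs we normalize $V=1$, give all unused advertisers zero CTR, and let $K_t^*$ be the shortlist when everyone bids $1$. The distributions have finite support, so Lemma 2 applies to all realizable tables at once.

Proof of Theorem 1. Let $g=k-1$, $N=\lceil3m/g\rceil$, $\Delta=1/(2N)$ and $h_j=\frac12+j\Delta$. Bidder $0$ always has CTR $1$. There are groups $G_1,\dots,G_N$ of $g$ bidders each, all bidding $1$. Each member of $G_j$ independently has CTR $h_j$ with probability $p_j=4^{-j}/g$, and zero otherwise. This uses $1+Ng\le4m$ bidders.

In profile $j$, bidder $0$ bids some $z_j\in(h_{j-1},h_{j-1}+\Delta/2)$ for which Lemma 2 holds with $H=\{0\}$ and $B=\{1\}$. Put $d_j=h_j-z_j>\Delta/2$. The set $\{0\}\cup G_j$ shows that

$$\mathrm{OPT}\ge z_j+\big(1-(1-p_j)^g\big)d_j\ge z_j+\tfrac78\,4^{-j}d_j.$$

If $0\notin K_t$, then $R(K_t)\le\sum_{a\ge1}4^{-a}<z_j$. If $0\in K_t$, then $K_t\subseteq K_t^*$. Earlier groups never exceed $z_j$, and $h_{j+a}-z_j\le(1+2a)d_j$. In both cases,

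$$R(K_t)\le z_j+\frac{4^{-j}d_j}{g}\sum_{a=0}^{N-j}(1+2a)4^{-a}\,|K_t^*\cap G_{j+a}|.$$

Let $Reg_j$ be the regret on profile $j$. Since $\sum_{a\ge0}(1+2a)4^{-a}=20/9$ and $|K_t^*|\le m$,

$$\sum_{j=1}^N\frac{Reg_j}{4^{-j}d_j}\ge T\Big(\frac{7N}8-\frac{20m}{9g}\Big)\ge\frac{TN}8.$$

Hence some $j$ has $Reg_j\ge T4^{-N}/(32N)$. This is at least $Te^{-16m/k}$, because $N\le6m/k+1$ and $m\ge k$. □

Proof of Theorem 2. Let $g=\lfloor k/2\rfloor$, and let $N=2^h$ satisfy $16m/k\le N<32m/k$. Then $2h\le k/2$ and $N\ge3h$. There is a group $G_j$ of $g$ bidders for each $j\in\{0,1\}^h$. There are also $2h$ *core* bidders, indexed by $(a,\beta)\in[h]\times\{0,1\}$. This uses at most $17m$ bidders.

Each bidder has her own user type, on which her CTR is $1$. A core bidder's type has probability $1/(4h)$, and a group member's type has probability $1/(2Ng)$. On the type of a member of $G_j$, the core bidders $(a,j_a)$, $a\in[h]$, also have CTR $1$. All other CTRs are zero.

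In profile $j$, the bidders $(a,j_a)$ bid in $(1/3,1/2)$ and everyone else bids $1$. Choose these low bids so that Lemma 2 holds with $B=\{1\}$. On the types of every group other than $G_j$, some core bidder has value $1$. Thus the core together with $G_j$, a set of at most $k$ bidders, attains the highest available value on every type.

Omitting a core bidder loses at least $1/(12h)\ge1/(4N)$. Each omitted member of $G_j$ loses at least $1/(4Ng)$ on her own type. If no core bidder is omitted, then $K_t\subseteq K_t^*$. In all cases,

$$\mathrm{OPT}-R(K_t)\ge\frac1{4N}\Big(1-\frac{|K_t^*\cap G_j|}{g}\Big).$$

Since $g\ge k/3$, the average of the right side over $j$ is at least $\frac1{4N}(1-\frac3{16})\ge\frac k{160m}$. Sum over rounds and take expectations. □

Both proofs average over a family of profiles. Drawing the low bids uniformly from their intervals shows that both theorems also hold for probability distributions over truthful mechanisms.

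Proof of Theorem 3. Let $L$ be a large integer. Rescale so that $m+k=1$ and $V=L^{L-1}$. Put $\Gamma=L^{L+1}$ and $r_j=L^{L-j}$. The bidders form $L$ layers,

$$W_1=[\Gamma],\qquad W_\ell=W_1\times\dots\times W_{\ell-1}\times[\Gamma].$$

A bidder in $W_\ell$ costs $1/(L|W_\ell|)$. Each layer thus has total cost $1/L$, and individual costs fall by a factor of at least $\Gamma$ from one layer to the next. A *follower* of $u\in W_j$ is a bidder in a later layer whose $j$-th coordinate is $u$.

Each bidder $u\in W_j$ has a user type of probability $s_u$. On this type, $u$ has CTR $1$, her followers have CTR $1/r_j$, and all others have zero.

Choose $\mathbf z\in(1-1/L,1)^n$ for which Lemma 2 holds with $H=[n]$ and $B=\{r_1,\dots,r_{L-1}\}$. Let $K$ be its shortlist. Call $u\in K$ *safe* if she has no follower in $K$.

*Few bidders are safe.* Let $\sigma_j$ be the safe fraction of $W_j$. A member of $K$ has no safe coordinate, so

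$$\sigma_\ell\le\prod_{j<\ell}(1-\sigma_j)\le\exp\Big(-\sum_{j<\ell}\sigma_j\Big).$$

Once a partial sum reaches $\ln L$, each later term is at most $1/L$. Hence $\sum_j\sigma_j\le\ln L+2$, and the safe bidders have total cost at most $(\ln L+2)/L$.

*Raising bids.* Let each unsafe member of $K$ choose one follower in $K$, and let $U$ be the set of chosen followers. For $w\in U$, let $u(w)$ be the bidder in the earliest layer who chose her. If $u(w)\in W_j$, raise the bid of $w$ to $r_j$. By Lemma 2, the shortlist remains $K$. The map $w\mapsto u(w)$ is injective, so $s(U)\le1/\Gamma\le1/L$.

*The oracle's welfare.* An unraised bidder has value at most $1$ on her own type and at most $1/L$ elsewhere. A raised bidder $w$ has value $1$ on the type of $u(w)\in K$, and at most $1/L$ in earlier layers. In later layers, she has positive value on at most $L$ types, each of probability at most $s_{u(w)}/\Gamma$. These contribute at most $LVs_{u(w)}/\Gamma=s_{u(w)}/L$. Altogether,

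$$R(K)\le s(K)+2/L.$$

*The benchmark's welfare.* The bidders outside $K$ have total cost at least $k$. Choose a set $J$ of them with $k-2/L\le s(J)\le k-1/L$. Then $U\cup J$ is feasible. It has value at least $1$ on the type of every unsafe member of $K$, and at least $1-1/L$ on the types of $J$. Therefore

$$\mathrm{OPT}\ge s(K)+k-(\ln L+5)/L.$$

Since $s(K)\le m$ and every cost is at most $1/L$, a sufficiently large $L$ proves the theorem. □

## 4 TRUTHFUL BANDIT MECHANISMS

We first give a general construction of truthful oracles and use it to match Theorem 3. We then present two learning mechanisms that match Theorems 1 and 2.

### 4.1 Truthful Approximation Oracles

**Definition 3.** *A rule $\mathbf b\mapsto K(\mathbf b)$ is stable if its output does not change when a shortlisted bidder raises her bid.*

The next lemma is a form of the composition principle of Goel et al. [7]. Its proof is in Appendix A.

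**Lemma 3.** *Suppose that $\mathbf b\mapsto K_t$ is stable for every round and table. Suppose also that, for $i\in K_t$, the reserve $r_{it}=\inf\{z:i\in K_t(z,\mathbf b_{-i})\}$ is determined by the bids and observed entries. Then charging the displayed bidder*

$$\max\Big\{r_{it},\ \max_{j\in K_t\setminus\{i\}}b_jc_{jt}/c_{it}\Big\}$$

*per click, with $0/0=0$, is truthful in each round separately.*

**Lemma 4.** *Fix a finite ordered list of plans that does not depend on the bids. Plan $\pi$ has a real constant $\gamma_\pi$, weights $0\le w_i^\pi\le s_i$, and shortlist $\{i:w_i^\pi=s_i\}$. Choosing the first plan that maximizes $\gamma_\pi+\sum_iw_i^\pi\ln b_i$ is stable.*

Proof. When a shortlisted bidder raises her bid to $b_i'$, the chosen plan gains $s_i\ln(b_i'/b_i)$, and no plan gains more. □

We now define the *chain oracle*. Discard bidders whose CTR is almost surely zero. If the rest fit in the budget, select them all.

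Otherwise, consider *chains*, that is, sequences $\sigma=(i_1,\dots,i_q)$ of distinct bidders. Starting from $M_0=0$, define prices $\theta^\sigma_i>0$ and random variables $M_a$ by

$$\mathbb E\big[(\theta^\sigma_{i_a}c_{i_a}-M_{a-1})^+\big]=s_{i_a},\qquad M_a=\max\{M_{a-1},\theta^\sigma_{i_a}c_{i_a}\}.\tag{3}$$

At these prices, each bidder adds exactly her cost to the welfare of her predecessors. The prices exist and are unique: as a function of the price, the expectation starts at zero, is continuous and unbounded, and increases strictly once positive. Prices do not depend on the bids.

A plan is a chain with weights summing to $m$. Bidders outside the chain have weight zero. All its members have $w_i=s_i$, except at most one *fractional* member with $0<w_i<s_i$. The oracle applies Lemma 4 to the objective

$$\sum_{i\in\sigma}w_i\ln(b_i/\theta_i^\sigma).\tag{4}$$

With unit costs, it simply selects the chain of $m$ bidders that maximizes $\prod_i b_i/\theta_i^\sigma$.

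**Theorem 4.** *The chain oracle is truthful. For every $D$ and $\mathbf b$, with $\bar s=\max_is_i\le m$,*

$$R(K)\ge\frac{m-\bar s}{m+k}\,\mathrm{OPT}.$$

*With unit costs, $R(K)\ge\frac m{m+k}\mathrm{OPT}$.*

Proof. Truthfulness follows from Lemmas 3 and 4.

Deleting a bidder from a chain raises no price. Indeed, by induction along the chain, a pointwise smaller running maximum gives a weakly smaller price in (3), and hence a pointwise smaller next maximum.

It follows that the chosen plan $(\sigma,w)$ maximizes (4) over all chains and *all* weights $0\le w_i\le s_i$ on the chain that sum to $m$. For a fixed chain the objective is linear, so some maximizer has at most one fractional weight. Deleting its zero-weight members gives a plan that is at least as good.

Let $\lambda=\min_{i\in\sigma}b_i/\theta^\sigma_i$, and let $M$ be the final running maximum of $\sigma$. Append any $j\notin\sigma$ to the chain, at price $\theta_j$. Moving a little weight to $j$ from a bidder attaining $\lambda$ cannot improve (4). Thus $b_j\le\lambda\theta_j$, and

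$$\mathbb E[(b_jc_j-\lambda M)^+]\le\lambda s_j.\tag{5}$$

The same argument shows that a fractional member $u$, if there is one, has $b_u=\lambda\theta^\sigma_u$.

Pointwise, $\max_{i\in\sigma}b_ic_i\ge\lambda M$. Therefore (3) and (5) give

$$R(\sigma)\ge\lambda\mathbb E[M]\ge\lambda m,\qquad\mathrm{OPT}\le R(\sigma)+\lambda k.$$

If there is no fractional member, as with unit costs, then $K$ consists of all of $\sigma$ and the ratio is at least $m/(m+k)$. Otherwise, every predecessor of $u$ belongs to $K$ and bids at least $\lambda$ times her price. By (3), removing $u$ loses at most $\lambda s_u$. Hence

$$\frac{R(K)}{\mathrm{OPT}}\ge\frac{R(\sigma)-\lambda\bar s}{R(\sigma)+\lambda k}\ge\frac{m-\bar s}{m+k}.\qquad\square$$

The explore-then-commit approach of [11] turns this oracle into a bandit mechanism. The proof is in Appendix A.

**Corollary 1.** *For correlated CTRs, unit costs and fixed $n$, there is a truthful mechanism with $Reg^{m/(m+k)}(T)=\tilde O(VT^{2/3})$.*

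### 4.2 $O(k\log(1/\varepsilon))$-Seat Mechanism

Assume independent CTRs and $m\ge15k$. Our first efficient mechanism reserves seats for each scale of tail probability. Put

$$L=\lfloor m/(15k)\rfloor,\qquad p_\ell=2^{-\ell}/(4k)\quad(0\le\ell\le L).$$

For estimation, round each CTR to $\tilde c=\max\{1,\lceil Tc\rceil\}/T$. Let $\bar F_i(x)=\Pr[\tilde c_i>x]$, and let $\hat F_i(x)$ be the empirical estimate of this tail probability. Define the positive scores

$$\psi_i(\ell)=\min\{x\ge0:\hat F_i(x)\le p_\ell\},\qquad\phi_i=\int_0^1\min\{p_L,\hat F_i(x)\}\,dx.$$

The seats are divided as follows, and number at most $15kL\le m$ in total.

| Seats | Number | Score of bidder $i$ |
|---|---|---|
| Rung $0$ | $4kL$ | $\psi_i(0)$ |
| Each rung $\ell=1,\dots,L$ | $6k$ | $\psi_i(\ell)$ |
| Tail | $4k$ | $\phi_i$ |
| Exploration | $kL$ | none |

**Algorithm 1** The ladder mechanism

In each round $t$:

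1. Let $E_t$ be the next $kL$ bidders in cyclic order.
2. Estimate each $\hat F_i$ from the first $N_t=\lfloor(t-1)kL/n\rfloor$ observations made while $i$ held an exploration seat. If $N_t=0$, set $K_t=E_t$ and go to step 4.
3. Assign distinct bidders outside $E_t$ to the other seats, maximizing the sum over seats of $\ln(\text{bid}\times\text{score})$. Break ties lexicographically. Let $K_t$ consist of these bidders and $E_t$.
4. Run the auction within $K_t$ with the payments of Lemma 3.

Step 3 and the reserves are maximum-weight assignment problems, so each round takes polynomial time.

**Theorem 5.** *For independent CTRs and $\alpha=1-2^{1-L}$, Algorithm 1 satisfies*

$$Reg^\alpha(T)=O\Big(V\,\frac{nk}m\log(nT)\log T\Big).$$

*In particular, $m=15k\lceil\log_2T\rceil$ gives $Reg(T)=O(Vn\log(nT))$.*

The proof uses a concentration bound and a lemma showing that the welfare loss is quadratic in the estimation error.

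**Lemma 5** (Okamoto [15]). *If $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then $\Pr[|\sqrt{\hat p}-\sqrt p|>\delta]\le2e^{-N\delta^2}$.*

**Lemma 6.** *Suppose $|\sqrt{\hat F_i(x)}-\sqrt{\bar F_i(x)}|\le\delta$ for all $i$ and $x$. With rewards computed from rounded CTRs, the shortlist $K$ of step 3 satisfies*

$$R(K)\ge(1-2^{1-L})\mathrm{OPT}-400kV\delta^2.$$

Proof. We may assume $100\delta^2\le p_0$, since otherwise the right side is negative. Put $X_i=b_i\tilde c_i$, $Q_i(x)=\bar F_i(x/b_i)$ and $\hat Q_i(x)=\hat F_i(x/b_i)$. Write $X_S=\max_{i\in S}X_i$. By definition,

$$b_i\psi_i(\ell)>x\iff\hat Q_i(x)>p_\ell,\qquad b_i\phi_i=\int_0^V\min\{p_L,\hat Q_i(x)\}\,dx.$$

The assignment is optimal. Hence, in every seat, the holder's bid times score is at least that of any bidder outside $K$.

Let $O$ be an optimal set and $J=O\setminus K$. We may assume $J\ne\emptyset$. Choose a set $B$ of $3k$ tail-seat holders outside $O$, and put $A=K\setminus B$. Define

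$$q(x)=\max_{j\in J}Q_j(x),\qquad\tau=\max\{p_L,100\delta^2\},\qquad x_0=\min\{x\ge0:q(x)\le2.42\tau\}.$$

We split $\mathrm{OPT}=\int_0^V\Pr[X_O>x]\,dx$ at $x_0$.

*Values below $x_0$.* Fix $x<x_0$, and let $\ell$ be the least index with $q(x)>1.21p_\ell$. If $\ell\ge1$, then $q(x)\le2.42p_\ell$, so $p_\ell>\tau$. In every case $\delta\le0.1\sqrt{p_\ell}$.

Some $j\in J$ therefore has $\hat Q_j(x)>p_\ell$. So does every holder $i$ of a seat on rung $\ell$, which gives $Q_i(x)\ge0.81p_\ell$.

If $\ell=0$, independence yields $\Pr[X_A\le x]\le e^{-0.81L}\le2^{-L}$.

If $\ell\ge1$, at least $5k$ holders on that rung lie outside $O$. The probability that none exceeds $x$ is at most $e^{-4kp_\ell}$. On the other hand, $q(x)\le2.42p_\ell<0.31$, so

$$\Pr[X_J\le x]\ge\exp\Big(-\frac{kq(x)}{1-q(x)}\Big)\ge e^{-4kp_\ell}.$$

Multiplying both probabilities by $\Pr[X_{O\cap K}\le x]$ gives $\Pr[X_A\le x]\le\Pr[X_O\le x]$. The two cases together imply

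$$\int_0^{x_0}\Pr[X_O>x]\,dx\le\frac{R(A)}{1-2^{-L}}.\tag{6}$$

*Values above $x_0$.* For $j\in J$ and $x\ge x_0$, we have both $Q_j(x)\le2.42\tau$ and $Q_j(x)\le2\hat Q_j(x)+2\delta^2$. Hence

$$Q_j(x)\le2.42\min\{p_L,\hat Q_j(x)\}+242\delta^2.$$

Let $\Phi_i=\int_0^V\min\{p_L,Q_i(x)\}\,dx$. Since $\hat Q_i\le1.2Q_i+6\delta^2$, every $i\in B$ satisfies

$$b_j\phi_j\le b_i\phi_i\le1.2\Phi_i+6V\delta^2.$$

Thus $\int_{x_0}^VQ_j(x)\,dx\le3\min_{i\in B}\Phi_i+257V\delta^2$. Summing over $j\in J$ gives

$$\int_{x_0}^V\Pr[X_J>x]\,dx\le\sum_{i\in B}\Phi_i+257kV\delta^2.\tag{7}$$

For $x\ge x_0$, we have $\Pr[X_O>x]\le\Pr[X_A>x]+\Pr[X_J>x]$, because $O\cap K\subseteq A$. For $x<x_0$, the derivation of (6) gave the pointwise bound $\Pr[X_O>x]\le\Pr[X_A>x]/(1-2^{-L})$. Integrating over both ranges and using (7),

$$\mathrm{OPT}\le\frac{R(A)}{1-2^{-L}}+\sum_{i\in B}\Phi_i+257kV\delta^2.\tag{8}$$

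*Combining the two groups.* For $i\in B$, consider the event that $X_i$ lies in its top $p_L$-quantile, splitting atoms with independent coins. It has probability $p_L$, and the expectation of $X_i$ times its indicator is $\Phi_i$. Take the first member of $B$ whose event occurs, or the best member of $A$ if none occurs. This choice never exceeds $X_K$, so

$$R(K)\ge(1-p_L)^{3k}\Big(R(A)+\sum_{i\in B}\Phi_i\Big).$$

Since $(1-p_L)^{3k}\ge1-2^{-L}$, combining this with (8) proves the lemma. □

Proof of Theorem 5. Rounding increases the reward of any set by at most $V/T$, so it costs at most $V$ in total.

In a round with $N_t\ge1$, take $\delta^2=\ln(2nT^2)/N_t$. Each rounded distribution has at most $T$ relevant thresholds. By Lemma 5 and a union bound, the hypothesis of Lemma 6 fails with probability at most $1/T$. Each value of $N_t$ occurs in at most $2n/(kL)$ rounds. Therefore

$$Reg^\alpha(T)\le2V+\frac{2n}{kL}\Big(V+400kV\ln(2nT^2)\sum_{N=1}^T\frac1N\Big),$$

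which is the stated bound. If $L=\lceil\log_2T\rceil$, then $(1-\alpha)T\cdot\mathrm{OPT}\le2V$, which gives the second claim. □

**Proposition 1.** *Algorithm 1 is truthful in every round.*

The proof is in Appendix A.

### 4.3 $O(k/\varepsilon)$-Seat Mechanism

For correlated CTRs, individual distributions do not determine welfare, and exploring every subset takes exponential time. We instead let a clock auction decide which subsets to explore. A bidder influences this process only by accepting a price or leaving permanently.

Assume $m\ge35k$, and put $q=\lfloor m/2\rfloor$ and $\Lambda=\lceil\log_2T\rceil$. Let

$$N=\Big\lfloor\frac{kT}{mn(\Lambda+1)^2}\Big\rfloor,\qquad\lambda_\ell=2^\ell\cdot\frac{12V\ln(2T)}N\quad(0\le\ell\le\Lambda).$$

If $N=0$, any fixed shortlist satisfies the theorem below, so assume $N\ge1$. Level $\ell$ keeps a list $S_\ell$ of bidders who each add about $\lambda_\ell$ to its welfare at their accepted prices.

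**Algorithm 2** The clock mechanism

Start with all levels open, all lists empty, and a retained set $A=\emptyset$. While some uneliminated bidder is outside $A$ and all open lists, take the first such bidder $i$ and do the following.

1. For each open level $\ell$, run a *test*: play $S_\ell\cup\{i\}$ for $N$ rounds. Let $\theta_{i\ell}$ be the least $z\in[0,V]$ for which the sample mean of $(zc_i-\max_{j\in S_\ell}\theta_jc_j)^+$ is at least $\lambda_\ell$. Set $\theta_{i\ell}=\infty$ if there is none.
2. Take the first open level $\ell$ minimizing $\theta_{i\ell}$. If $b_i\ge\theta_{i\ell}$, add $i$ to $S_\ell$ at price $\theta_i=\theta_{i\ell}$. Otherwise eliminate her.
3. While the open lists contain $q$ bidders in total, replace $A$ by their union and close the lowest open level.

In all remaining rounds, play the union $K$ of $A$ and the open lists. Every round uses the payments of Lemma 3.

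**Theorem 6.** *For correlated CTRs and $\alpha=1-35k/m$, Algorithm 2 runs in polynomial time and satisfies*

$$Reg^\alpha(T)=O(Vmn\log^3T).$$

Proof. Every shortlist has at most $2q\le m$ members. Since $\lambda_\Lambda>V$, the top list stays empty and is never closed. There are thus at most $\Lambda$ closures. A bidder is reconsidered only after a closure, so there are at most $n(\Lambda+1)^2$ tests. They occupy at most $kT/m$ rounds, and each price solves a piecewise linear equation.

Condition on the history before a test at level $\ell$, and put

$$g(z)=\mathbb E\big[(zc_i-\max_{j\in S_\ell}\theta_jc_j)^+\big].$$

Let $z^-$ be the largest $z\in[0,V]$ with $g(z)\le\lambda_\ell/2$. By the multiplicative Chernoff bound, the sample mean at $z^-$ reaches $\lambda_\ell$ with probability at most $e^{-N\lambda_\ell/(6V)}$. If $g(b_i)>2\lambda_\ell$, the sample mean at $b_i$ is below $\lambda_\ell$ with probability at most $e^{-N\lambda_\ell/(4V)}$. Both bounds are at most $(2T)^{-2}$. With probability at least $1-1/T$, all tests therefore satisfy

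$$\theta_{i\ell}<\infty\ \Rightarrow\ g(\theta_{i\ell})\ge\lambda_\ell/2,\qquad b_i<\theta_{i\ell}\ \Rightarrow\ g(b_i)\le2\lambda_\ell.\tag{9}$$

Assume (9), and let $\ell$ be the lowest level open at the end. Every bidder outside $K$ was eliminated, so she refused the price at level $\ell$. That list only grew afterwards, and its members bid at least their prices. Her marginal contribution to $K$ is therefore at most $2\lambda_\ell$, and

$$\mathrm{OPT}\le R(K)+2k\lambda_\ell.$$

Suppose $\ell\ge1$. At the last closure, the lists at levels $\ell-1$ and above held the $q$ members of $A$. Some list $S_{\ell-1+d}$, with $d\ge0$, then had at least $q2^{-d-1}$ members. Adding their increments in (9) gives

$$R(K)\ge R(A)\ge q2^{-d-1}\cdot\lambda_{\ell-1+d}/2=q\lambda_\ell/8.$$

Whether or not $\ell=0$, we obtain $\mathrm{OPT}\le(1+16k/q)R(K)+2k\lambda_0$. As $16k/q\le33k/m$,

$$R(K)\ge(1-33k/m)\mathrm{OPT}-2k\lambda_0.$$

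The set $K$ is played for at least $(1-k/m)T$ rounds, and failure of (9) costs at most $V$ in expectation. Hence $Reg^\alpha(T)\le2k\lambda_0T+V=O(Vmn\log^3T)$. □

**Proposition 2.** *Algorithm 2 is truthful in every round.*

The proof is in Appendix A.

## 5 RELATED WORKS

**Two-stage Advertising Systems.** The closest works are Goel et al. [7] and Li et al. [11]. The former characterize first stages that compose with truthful auctions, and our tail score is their score at a smaller quantile. The latter introduce the repeated model and explain how a bid can change its owner's competitors. Both compare shortlists of equal size. Stability is also related to nonbossiness [16], although it places no restriction on other bidders' payments. Lemma 4 applies the additive objective behind Groves mechanisms [8] to logarithms of bids.

**Truthful Bandit Mechanisms.** Babaioff et al. [2] showed that computing payments from observed clicks restricts deterministic mechanisms. Lemma 2 adapts their idea to competitors' CTRs. Mechanisms that are truthful only in expectation and may pay rebates can escape such restrictions [1]. Our lower bounds do not cover them.

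**Subset Selection and Extra Resources.** Measuring a loss by the resources needed to offset it follows Bulow and Klemperer [5]. Without incentives, $k$ seats and an exact oracle give square-root regret for independent arms [6, 10]. Bhaskara et al. [4] and Guan [9] show that extra probes give much smaller regret against the best single arm. Mehta et al. [12] use quantile scores to select variables with a large expected maximum. Algorithm 2 combines the geometric thresholds of Sieve-Streaming [3] with a clock auction [13]. The redundancy exploited in Theorems 2 and 3 resembles the obstacle to addition-robust submodular maximization studied by Dütting et al. [17]. There, an adversary adds new elements. Here, it can only raise the bids of advertisers whom the mechanism has selected.

## 6 CONCLUSION

A truthful platform can recover a $1-\varepsilon$ fraction of the best $k$-ad shortlist by scoring $\Theta(k\log(1/\varepsilon))$ ads under independence, or $\Theta(k/\varepsilon)$ ads under correlation. With small, unequal scoring costs and no additional budget, deterministic truthful oracles lose exactly one half in the worst case.

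The exact constant at $m=k$ remains open for unit costs, and for mechanisms that randomize or alternate between oracles. It is also open whether the ratio $1/2$ can be attained in polynomial time for correlated CTRs, and whether the bound $\Omega(k/\varepsilon)$ persists for $\varepsilon$ below $2^{-k/4}$.

## A PROOFS

Proof of Lemma 3. Fix $t$, $\mathbf C$ and $\mathbf b_{-i}$. By stability, the bids at which $i$ is shortlisted form an upper interval with infimum $r_{it}$, on which her competitors do not change. She is displayed when her bid lies in this interval and beats those competitors. The stated price is exactly the infimum of these winning bids.

She thus faces a threshold price that does not depend on her bid. Bidding her value maximizes her utility in the round, and the price lies between zero and any winning bid. Summing over rounds gives Definition 2. □

Proof of Corollary 1. Play every set of size $m$ for $\lceil T^{2/3}\rceil$ rounds, stopping if the horizon ends. This gives an empirical reward for every set of size at most $m$ and every bid vector. Apply Hoeffding's inequality and a union bound over the sets and a grid of bid vectors with spacing $V/T$. With probability at least $1-1/T$, all empirical rewards are within $\eta=\tilde O(VT^{-1/3})$ of the truth.

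Without looking at the bids, choose a distribution $\hat D$ whose rewards are all within $\eta$ of the empirical ones. On the good event one exists, namely $D$. If none exists, use a fixed default. Commit to the chain oracle's output on $\hat D$.

On the good event, the rewards under $D$ and $\hat D$ differ by at most $2\eta$. By Theorem 4, each remaining round has approximation regret at most $4\eta$. Exploration and $\hat D$ do not depend on the bids, so Lemmas 3 and 4 give truthfulness. □

Proof of Proposition 1. Fix the table. The exploration sets and scores do not depend on the bids. The bid of a member of $E_t$ has no effect on $K_t$. For the other bidders, step 3 is an instance of Lemma 4, with assignments as plans. Hence $K_t$ is stable. Its reserves are determined by the bids and scores, so Lemma 3 applies. □

Proof of Proposition 2. Fix the table and suppose $i\in K_t$. She has accepted every price offered to her before round $t$. Let $r$ be the largest such price, or zero if there was none. Every bid at least $r$ produces the same history and the same $K_t$. Every smaller bid eliminates her before round $t$. Thus $K_t$ is stable and her reserve is the observed quantity $r$, so Lemma 3 applies. □
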